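# Sharp Threshold and Optimal Recovery of Fair Planted Partitions under Arbitrary Representation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fair planted partition model of Gupta and Dukkipati, the probability that two nodes are linked depends on their hidden clusters and on whether they are adjacent in an observed *representation graph*. Their guarantees need this graph to be regular and the signal to grow with the number of nodes. We find the exact signal strength at which recovery becomes possible, with no regularity, expansion, girth or rank assumption on the representation graph. For two clusters, the threshold is an explicit Kesten–Stigum condition. At or below it, no estimator beats random guessing. Above it, a polynomial-time algorithm does, for any fixed number of clusters, and its output is nearly as fair to each node as the planted partition. For two clusters and bounded expected degrees, we also attain the Bayes-optimal accuracy. The main tool is a matrix martingale that approximately inverts the Bethe Hessian one pair of nodes at a time.

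## 1 Introduction

Consider a platform that sorts its users into interest groups using a graph of who talks to whom. Users of similar age, location or background interact much more often than others. Most of the evidence about interests is therefore tangled with attributes that the groups should not reflect. Gupta and Dukkipati (2022) record such attributes in a representation graph and ask that each node's representatives be spread evenly over the clusters. They introduce a fair planted partition model, $\mathcal R$-PP, and prove that constrained spectral clustering is consistent in it. Their analysis needs a regular representation graph of deficient rank, an exactly fair planted partition, and a squared eigengap of order $pNK\ln N$. It leaves open how much signal the problem really requires, and whether the answer depends on the shape of the representation graph.

**Informal problem description:** We observe a similarity graph $\mathcal G$ and a representation graph $\mathcal R$ on the same nodes. The graph $\mathcal R$ is arbitrary. It may be a nearest-neighbor graph, a hypercube, a union of small cliques, or an irregular mixture of these. We ask when the clusters planted in $\mathcal G$ can be estimated better than by chance, how accurately, and whether this can be done efficiently and fairly.

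**Contributions and results:** *First*, in Section 3, we define an index $\Gamma$ of $\mathcal R$ and the edge probabilities, and give a polynomial-time algorithm. When $\Gamma$ is bounded away from zero, it returns fair clusters correlated with the planted ones (Theorem 4.1).

*Second*, for two clusters, nothing can be recovered when $\Gamma\to0$ (Theorem 4.2). The same threshold governs the prediction of which representatives share a cluster, even when all other pairs carry no information.

*Third*, for two clusters and bounded expected degrees, we attain the best possible accuracy in polynomial time (Theorem 4.3). For regular $\mathcal R$, both the threshold and this accuracy depend on $\mathcal R$ only through its degree (Corollary 4.1).

**Related work:** Kleindessner et al. (2019) analyzed spectral clustering under group fairness. For the classical block model, where $\mathcal R$ is empty, the threshold was predicted by Decelle et al. (2011) and proved by Mossel et al. (2015, 2018) and Massoulié (2014). Abbe and Sandon (2018) reached it for more clusters. Mossel et al. (2016) and Yu and Polyanskiy (2024) obtained the optimal accuracy. Recent analyses of the Bethe Hessian in that model include Mohanty et al. (2024), Dong and McKenzie (2026) and Hopkins et al. (2026). The last of these combines it with a semidefinite program and belief propagation, as we do.

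Sharp algorithmic thresholds for inhomogeneous models assume a structure close to that of the complete graph. Stephan and Massoulié (2022) need expected matrices of rank $N^{o(1)}$ and edge probabilities at most $N^{-1+o(1)}$. Mergny et al. (2024) treat Gaussian noise with a block-constant variance profile. De and Kunisky (2025) prove lower bounds for more general profiles and leave the matching algorithm open. None of these covers, for example, a nearest-neighbor graph $\mathcal R$ of degree $\ln N$.

For geometric models, Abbe et al. (2018, 2021) and Polyanskiy and Wu (2020) give bounds that do not match in general. El Alaoui (2021) reaches a non-explicit threshold on lattices using weak side information, which plays a role like our Assumption 4.2. To our knowledge, no explicit and efficiently attainable sharp threshold was known for arbitrary $\mathcal R$.

**Notation:** The nodes are $[N]$, the number of clusters $K\ge2$ is fixed, and $N\to\infty$. The adjacency matrices of $\mathcal G$ and $\mathcal R$ are $A$ and $R$. We write $D_v$ for the diagonal matrix of a vector $v$, $\circ$ for the entrywise product, and $\|Q\|_{\infty\to1}=\max_{z,z'\in\{\pm1\}^N}z^\top Qz'$. Positive constants $c,C$ do not depend on $N$ and may change between lines. A sequence of matrices is **diffuse** if its largest absolute entry tends to zero and its absolute row and column sums are bounded. A diffuse $F$ has $\|F\|=O(1)$ and $\|F\|_F^2=o(N)$.

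## 2 The Bethe Hessian

Let $x$ be a symmetric matrix with zero diagonal and entries in $(-1,1)$. Its Bethe Hessian (Watanabe and Fukumizu, 2009; Saade et al., 2014) is
$$B(x)_{ii}=1+\sum_j\frac{x_{ij}^2}{1-x_{ij}^2},\qquad B(x)_{ij}=-\frac{x_{ij}}{1-x_{ij}^2}\quad(i\ne j).\tag{1}$$
In the classical model, its negative directions reveal the clusters. Short cycles in $\mathcal R$ can create further negative directions supported on few nodes. We suppress these by replacing the least eigenvalue with the convex program
$$\operatorname{val}(Q)=\min\Big\{\langle Q,X\rangle:\ X\succeq0,\ \sum_iX_{ii}^3\le N\Big\}.\tag{2}$$

## 3 Information matrix and representation-aware Bethe clustering

### 3.1 Information matrix

Given probabilities $p,q,r,s$, let $(a_{ij},b_{ij})=(p,q)$ if $R_{ij}=1$ and $(a_{ij},b_{ij})=(r,s)$ otherwise. Define
$$P_{ij}=\frac{a_{ij}+(K-1)b_{ij}}K,\qquad Y_{ij}=\frac{(a_{ij}-b_{ij})(A_{ij}-P_{ij})}{KP_{ij}(1-P_{ij})},\qquad S_{ij}=\frac{(a_{ij}-b_{ij})^2}{K^2P_{ij}(1-P_{ij})}.$$
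All diagonals are zero, and $Y_{ij}=S_{ij}=0$ if $a_{ij}=b_{ij}$. We always have $|Y_{ij}|\le1$. If $A_{ij}$ were Bernoulli$(P_{ij})$, then $Y_{ij}$ would have mean zero, variance $S_{ij}$, and a third moment that we call $T_{ij}$. Note that $|T_{ij}|\le S_{ij}$.

**Definition 3.1 (Recovery index).**
$$\Gamma=\frac1N\max_{u\in[0,1]^N}\big(u^\top Su-\|u\|^2\big).$$

Thus $\Gamma$ is bounded away from zero when the quadratic form of $S$ exceeds that of the identity by a constant factor on a vector spread over a constant fraction of the nodes.

**Definition 3.2 (Fair partition).** Let $\mathcal N$ consist of $[N]$ and the neighborhoods of all nodes in $\mathcal R$. Clusters $\mathcal C_1,\dots,\mathcal C_K$ are *$\tau$-fair* if $\big||\mathcal C_k\cap\mathcal X|-|\mathcal X|/K\big|\le\tau|\mathcal X|$ for all $k$ and all $\mathcal X\in\mathcal N$.

For $\tau=0$ this is the representation constraint of Gupta and Dukkipati with equal cluster sizes. Every partition is $1$-fair.

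### 3.2 Representation-aware Bethe clustering (RepBC)

The algorithm knows $A,R,K,p,q,r,s,\tau$ and a constant $\gamma>0$ with $\Gamma\ge\gamma$. Put $\rho=1+\gamma/2$ and $\varepsilon_0=(1-\rho^{-1/6})/2$. The constant $c_0$ comes from Assumption 4.2, and $\eta,H,c_1$ are fixed in the proofs.

**Algorithm 1 (RepBC).**

1. Maximize $\sum_iu_i$ over $u\in[0,1]^N$ subject to $Su\ge\rho u$. If $u_i\ge\eta$, set $g_i=\sqrt{u_i/(Su)_i}$ and $w_i=\sqrt{u_i(Su)_i}$. Otherwise set $g_i=w_i=0$. Let $M=\rho^{1/6}D_gSD_g$ and $T'=\rho^{1/2}D_g^2TD_g^2$.
2. Independently put each pair of nodes in batch 1, in batch 2, or in neither, with probabilities $\rho^{-1/6},\varepsilon_0,\varepsilon_0$.
3. Let $x_{ij}=\rho^{1/3}g_ig_jY_{ij}$ on batch 1 and $x_{ij}=0$ elsewhere. Solve (2) for $Q=B(x)$ to additive error one, obtaining $X$.
4. Draw $\lceil\ln N\rceil$ centered Gaussian vectors $v$ with covariance $X$, and clip their entries to $[-H,H]$. Let $\mathcal F$ list the matrices $D_vM$, together with $D_wM$ and $D_wT'$.
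5. Let $W_{ij}=c_0Y_{ij}/(NS_{ij})$ on batch 2 and $W_{ij}=0$ elsewhere. Maximize $(Fz)^\top W(Fz')$, up to an absolute constant factor, over $F\in\mathcal F$ and $z,z'\in\{\pm1\}^N$. Let $y=Fz/\max(1,\|Fz\|_\infty)$.
6. Let $\bar y$ be the Euclidean projection of $c_1y$ onto $\{z\in[-1,1]^N:|\sum_{i\in\mathcal X}z_i|\le2\tau|\mathcal X|\text{ for all }\mathcal X\in\mathcal N\}$. Independently assign node $i$ to clusters 1 and 2 with probabilities $(1\pm\bar y_i)/K$, and to each other cluster with probability $1/K$.

**Remark 1 (Two stages).** Step 3 recovers clusters only locally, and distant parts of $\mathcal R$ may name them differently. Step 5 reconciles the names. It has only $o(N)$ effective degrees of freedom, so a small batch of pairs suffices.

**Remark 2 (Computational complexity).** Steps 1, 3 and 6 are convex programs. For Step 5, Alon and Naor (2006) give a deterministic polynomial-time algorithm that finds sign vectors attaining an absolute constant fraction of $\|Q\|_{\infty\to1}$, for any $Q$.

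## 4 Analysis

### 4.1 $\mathcal R$-PP model

**Definition 4.1 (Gupta and Dukkipati, 2022).** Given a partition $\pi:[N]\to[K]$, the edges of $\mathcal G$ are independent. The pair $ij$ is an edge with probability $a_{ij}$ if $\pi(i)=\pi(j)$, and with probability $b_{ij}$ otherwise.

The parameters may depend on $N$ and need not be ordered.

**Assumption 4.1.** $S$ is diffuse, with row sums at most $\Delta$.

So each pair carries vanishing information and each node carries bounded information. This is the scale of the threshold, and it allows $\mathcal G$ to be sparse or dense.

**Assumption 4.2.** $S_{ij}\ge c_0/N$ for all $i\ne j$, for some constant $c_0>0$.

The constant may be arbitrarily small. Global recovery needs some such condition: if $r=s$ and $\mathcal R$ has only small components, labels in different components cannot be compared.

### 4.2 Recovery results

**Theorem 4.1 (Fair recovery).** *Let Assumptions 4.1 and 4.2 hold, and let $\Gamma\ge\gamma>0$. There is $c>0$ such that, for every $\tau$-fair planted partition, the output of RepBC has both of the following properties with probability $1-o(1)$.*

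1. *Up to renaming the clusters, at least $(1/K+c)N$ nodes are classified correctly.*
2. *For all $k$ and $\mathcal X\in\mathcal N$, $\big||\hat{\mathcal C}_k\cap\mathcal X|-|\mathcal X|/K\big|\le\tau|\mathcal X|+\sqrt{|\mathcal X|\ln N}$.*

In the remaining results, $K=2$ and the planted labels $\sigma\in\{\pm1\}^N$ are uniformly random. If $\mathcal R$ has minimum degree $\omega(\ln N)$, this partition is $o(1)$-fair with high probability. For an estimator $\hat\sigma\in\{\pm1\}^N$, define its overlap and its local agreement by
$$\operatorname{ov}(\hat\sigma)=\frac1N\mathbb E|\langle\hat\sigma,\sigma\rangle|,\qquad\operatorname{loc}(\hat\sigma)=\frac1N\mathbb E\sum_{i,j}S_{ij}\hat\sigma_i\hat\sigma_j\sigma_i\sigma_j.$$

**Theorem 4.2 (Sharp threshold).** *Let Assumption 4.1 hold.*

1. *If $\Gamma\to0$, every estimator has $\operatorname{ov}(\hat\sigma)\to0$ and $\operatorname{loc}(\hat\sigma)\to0$.*
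2. *If $\Gamma\ge\gamma>0$, a polynomial-time estimator has $\operatorname{loc}(\hat\sigma)\ge c>0$ for all large $N$.*

Put $\theta_{ij}=(a_{ij}-b_{ij})/(a_{ij}+b_{ij})$. Let $\mathbb T_i$ be a random tree whose root has type $i$ and a uniform label. Each vertex of type $j$ independently has Poisson$(P_{j\ell})$ children of each type $\ell$. Such a child copies its parent's label with probability $(1+\theta_{j\ell})/2$. Let $\mathrm{tree}_{N,n}$ be the average over $i$ of the best correlation with the root label of $\mathbb T_i$, given the typed tree to depth $n$ and the labels at depth $n$. Let $\mathrm{OPT}_N$ be the largest overlap of any estimator, efficient or not.

**Theorem 4.3 (Optimal accuracy).** *Let $P$ be diffuse, let Assumption 4.2 hold, and let $\Gamma\ge\gamma>0$. For every $\delta>0$, a polynomial-time estimator has overlap at least $\mathrm{OPT}_N-\delta-o(1)$. Moreover,*
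$$\lim_{n\to\infty}\limsup_{N\to\infty}|\mathrm{OPT}_N-\mathrm{tree}_{N,n}|=0.$$

The proofs are in Appendix A, and the technical lemmas are proved in Appendix B.

### 4.3 Discussion

If every row of $S$ sums to $\lambda$, then $\Gamma=(\lambda-1)_+$. This gives the following.

**Corollary 4.1 (Regular representation graphs).** *Let $\mathcal R$ be any $d$-regular graph with $d\to\infty$ and $d=o(N)$. Let $(p,q)=(a,b)/d$ and $(r,s)=(a',b')/N$ for constants $a\ne b$ and $a'\ne b'$. An overlap bounded away from zero is attainable if and only if*
$$\frac{(a-b)^2}{2(a+b)}+\frac{(a'-b')^2}{2(a'+b')}>1.$$
*The limit of the optimal overlap depends only on $a,b,a',b'$, and can be approached in polynomial time.*

For the last claim, note that each $\mathbb T_i$ is a Poisson tree with two kinds of edges, whose rates tend to $(a+b)/2$ and $(a'+b')/2$.

Fair partitions are the difficult ones. Suppose that Assumption 4.2 holds, that $\mathcal R$ has maximum degree $d\to\infty$, and that the planted partition misses an even split by $\Omega(d)$ in $\Omega(N)$ neighborhoods. Lemma A.3 with $F=R/d$ then gives recovery with no condition on $\Gamma$.

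The proofs never use that $(a_{ij},b_{ij})$ takes only two values. All three theorems hold for arbitrary known symmetric arrays of edge probabilities that satisfy the assumptions.

## 5 Conclusion

For two clusters, the Kesten–Stigum condition is the exact statistical and computational threshold of $\mathcal R$-PP, whatever the geometry of $\mathcal R$. Our converse concerns uniformly random partitions, which are approximately rather than exactly fair. We have not treated **(i)** a converse for $K\ge3$, **(ii)** unknown edge probabilities, or **(iii)** the optimal accuracy when the degrees of $\mathcal G$ diverge.

## A Proof of Theorems 4.1–4.3

Let $\phi_k=K\mathbf 1_{\mathcal C_k}-\mathbf 1$ and $Z_{ij}=K\mathbf 1\{\pi(i)=\pi(j)\}-1$. Then
$$Z_{ij}=\phi_{\pi(i)}(j),\qquad Z=\frac1K\sum_k\phi_k\phi_k^\top,\qquad Z_{ij}^2=K-1+(K-2)Z_{ij}.$$
The law of $A_{ij}$ has density $1+Z_{ij}Y_{ij}$ with respect to Bernoulli$(P_{ij})$. Hence
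$$\mathbb EY_{ij}=Z_{ij}S_{ij},\qquad\mathbb EY_{ij}^2=S_{ij}+Z_{ij}T_{ij}\le KS_{ij}.\tag{3}$$

We use two elementary facts.

**(F1)** A diffuse $F$ has $o(N)$ singular values above any fixed level. So $F[-1,1]^N$ has an $o(\sqrt N)$-net of size $e^{o(N)}$ in Euclidean norm.

**(F2)** If the entries of a diffuse matrix are randomly set to zero, independently over unordered pairs, the expected $\|\cdot\|_{\infty\to1}$ distance of the result from its mean is $o(N)$. This follows from Hoeffding's inequality and a union bound over sign vectors.

The first lemma is the core of the paper.

**Lemma A.1.** *Let $x$ be symmetric with zero diagonal, with independent entries above the diagonal, and with $|x_{ij}|\le\beta<1$. Suppose that $\mathbb Ex$ and the matrix of variances $V$ are diffuse. Suppose that $\|(Vw-\lambda w)_+\|_1=o(N)$ for some $w\in[1,C]^N$ and a constant $\lambda\in(0,1)$. Then:*

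1. *$\operatorname{val}(B(x)+\mathbb Ex)\ge-o_P(N)$.*
2. *For each deterministic $y^0$ with $\|y^0\|_\infty\le C$, there is a random $y$ with $\mathbb E\|y\|_6^6\le C'N$ and*
$$y^\top B(x)y=(y^0)^\top(I-\mathbb Ex)y^0+o_P(N).$$

*Here $C'$ depends only on $\beta,\lambda,C$ and the bounds on the row sums.*

Call $F$ *$c$-informative* if $\|F^\top\phi_k\|_1\ge cN$ for some $k$.

**Lemma A.2.** *Let Assumption 4.1 hold and $\Gamma\ge\gamma$. There are $c,\delta_0>0$ with the following property. If neither $D_wM$ nor $D_wT'$ is $\delta_0$-informative, then with probability $1-o(1)$ the clipped vectors of Step 4 satisfy $\mathbb E[v^\top(M\circ Z)v\mid X]\ge cN$.*

**Lemma A.3.** *Let Assumption 4.2 hold. Let $\mathcal F$ list at most $N$ uniformly diffuse matrices, chosen without looking at $A$ on batch 2. For every $c>0$ there is $c'>0$ such that, except with probability $o(1)$, if some $F\in\mathcal F$ is $c$-informative, then Step 5 gives $|\langle y,\phi_k\rangle|\ge c'N$ for some $k$.*

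### A.1 Proof of Theorem 4.1

We first show that $\mathcal F$ contains an informative matrix. If $D_wM$ or $D_wT'$ is $\delta_0$-informative, there is nothing to prove. Otherwise Lemma A.2 applies. Since $|v^\top(M\circ Z)v|\le CN$, each sample has $v^\top(M\circ Z)v\ge cN/2$ with probability bounded below. So one of the $\lceil\ln N\rceil$ samples does, with probability $1-o(1)$. For that sample,
$$\frac{cN}2\le\sum_iv_i(MD_v\phi_{\pi(i)})_i\le H\sum_k\|MD_v\phi_k\|_1,$$
so $D_vM$ is informative.

Lemma A.3 now gives $|\langle y,\phi_k\rangle|\ge c'N$. As $\phi_k=\sum_\ell(\mathbf 1_{\mathcal C_k}-\mathbf 1_{\mathcal C_\ell})$, some $\psi=\mathbf 1_{\mathcal C_m}-\mathbf 1_{\mathcal C_\ell}$ has $\langle y,\psi\rangle\ge c_1N$, where $c_1=c'/K$. The vector $\psi$ lies in the convex set of Step 6, so
$$\|\bar y-\psi\|^2\le\|c_1y-\psi\|^2\le\|\psi\|^2-c_1^2N.$$
Thus $\langle\bar y,\psi\rangle\ge c_1^2N/2$.

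Match output clusters 1 and 2 with $\mathcal C_m$ and $\mathcal C_\ell$. Given $\bar y$, the expected number of correct nodes is $(N+\langle\bar y,\psi\rangle)/K$. The expectation of $|\hat{\mathcal C}_k\cap\mathcal X|$ is within $2\tau|\mathcal X|/K$ of $|\mathcal X|/K$. Hoeffding's inequality and a union bound give both claims. ∎

### A.2 Proof of Theorem 4.2

*Part 2.* For a deterministic diffuse $F$, we have $\mathbb E\|F^\top\sigma\|_1\le\sqrt N\|F\|_F=o(N)$. So the hypothesis of Lemma A.2 holds with probability $1-o(1)$. Take one clipped sample $v$, and let the $\hat\sigma_i$ be independent signs with means $g_iv_i/H$. Then
$$N\operatorname{loc}(\hat\sigma)=\rho^{-1/6}H^{-2}\,\mathbb E[v^\top(M\circ Z)v]\ge cN.$$

*Part 1.* We combine the second moment method (Mossel et al., 2015) with a mean-field bound of the kind proved by Basak and Mukherjee (2017). Let $\sigma'$ be a sample from the posterior, and put $\psi=\sigma\circ\sigma'$. Let $F$ be $S$ or $\mathbf 1\mathbf 1^\top/N$. Fix $\varepsilon>0$ and let $\mathcal E=\{\psi:|\psi^\top F\psi|\ge\varepsilon N\}$.

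Let $\mathbb E_0$ refer to independent Bernoulli$(P_{ij})$ edges. Let $L_\sigma=\prod_{i<j}(1+\sigma_i\sigma_jY_{ij})$, and let $\bar L$ be its average over $\sigma$. Under the planted law, $\mathbb P(\bar L<e^{-\delta N})\le e^{-\delta N}$. Also,
$$\mathbb E_0L_\sigma L_{\sigma'}=\prod_{i<j}(1+S_{ij}\psi_i\psi_j)\le e^{\psi^\top S\psi/2}.$$
The triple $(A,\sigma,\sigma')$ has density $L_\sigma L_{\sigma'}/\bar L$, so
$$\mathbb P(\psi\in\mathcal E)\le e^{-\delta N}+e^{\delta N}2^{-N}\sum_{\psi\in\mathcal E}e^{\psi^\top S\psi/2}.\tag{4}$$

By (F1), we can split $\mathcal E$ into $e^{o(N)}$ classes on which $S\psi$ and $F\psi$ vary by $o(\sqrt N)$. Let $m$ be the mean of a class. On that class,
$$\psi^\top S\psi=m^\top Sm+o(N)\le\|m\|^2+\Gamma N+o(N),$$
because $S$ has nonnegative entries. Likewise $|m^\top Fm|\ge\varepsilon N-o(N)$. This forces $\|m\|^2\ge c\varepsilon N$, and hence $\sum_im_i^4\ge c\varepsilon^2N$.

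By subadditivity of entropy, the class has at most $2^N\exp(-\sum_i(m_i^2/2+m_i^4/12))$ elements. So the last term of (4) is at most $\exp(\delta N-c\varepsilon^2N+o(N))$, which vanishes for small $\delta$. It follows that
$$\sum_{i,j}F_{ij}\,\mathbb E\big(\mathbb E[\sigma_i\sigma_j\mid A]\big)^2=\mathbb E\,\psi^\top F\psi=o(N).$$
By Cauchy–Schwarz, every estimator has $\mathbb E\sum_{i,j}F_{ij}\hat\sigma_i\hat\sigma_j\sigma_i\sigma_j=o(N)$. The two choices of $F$ give the two claims. ∎

### A.3 Proof of Theorem 4.3

Here $S_{ij}=P_{ij}\theta_{ij}^2/(1-P_{ij})$ is diffuse. Let $\Delta$ also bound the row sums of $P$. For a channel with uniform input in $\{\pm1\}$, write $\operatorname{adv}$ for the best correlation with the input attainable from the output. We compare two channels from the root label of $\mathbb T_i$.

- The channel $\nu_i^n$ reveals the typed tree to depth $n$ and the labels at depth $n$. Thus $\mathrm{tree}_{N,n}=N^{-1}\sum_i\operatorname{adv}(\nu_i^n)$, which is nonincreasing in $n$.
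- The channel $\mu_i^n$ does the same for the thinned tree with rates $(1-\varepsilon)P$. It reveals only independent noisy copies of the depth-$n$ labels, each of correlation $\omega$.

**Lemma A.4.** *Fix $n$ and a uniformly random node $o$. The labelled ball of radius $n$ about $o$ in $\mathcal G$ is within total variation $o(1)$ of $\mathbb T_o$ cut at depth $n$. Moreover, $\mathrm{OPT}_N\le\mathrm{tree}_{N,n}+o(1)$.*

**Lemma A.5.** *For every $\delta\in(0,1)$ there is $\varepsilon\in(0,\varepsilon_0]$ with the following property. For every $\omega\in(0,1]$ there is $n$ such that $\operatorname{adv}(\mu_i^n)\ge\operatorname{adv}(\nu_i^n)-\delta$ for all $i$ and all large $N$.*

It remains to produce independent noisy labels. Run Steps 1–5 to get $y$ with $|\langle y,\sigma\rangle|\ge c'N$. Mark each pair that lies in neither batch as a *probe* with probability $\varepsilon/\varepsilon_0$. Give each probe to one of its two endpoints at random. Let $\mathcal O_i$ be the set of $j$ such that $i$ receives the probe $ij$. Define
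$$\Psi_i=e^{\sum_{j\in\mathcal O_i}P_{ij}}\sum_{j\in\mathcal O_i}\frac{y_j}{NP_{ij}\theta_{ij}}\big(I_{ij}-P_{ij}I_i\big).$$
Here $I_{ij}$ indicates that $j$ is the only $\mathcal G$-neighbor of $i$ in $\mathcal O_i$, and $I_i$ indicates that there is none. Assumption 4.2 gives $|\Psi_i|\le C_1$. Draw signs $z_i$ with means $\Psi_i/C_1$.

Condition on $\sigma$, the batches, the sets $\mathcal O_i$, $y$, and all edges outside the probes. The $z_i$ are then independent. With $\bar A_{ij}=P_{ij}(1+\theta_{ij}\sigma_i\sigma_j)$,
$$\mathbb EI_i=\exp\Big(-\sum_{j\in\mathcal O_i}\bar A_{ij}+o(1)\Big),\qquad\mathbb EI_{ij}=\frac{\bar A_{ij}}{1-\bar A_{ij}}\,\mathbb EI_i.$$
Over the randomness of $\sigma$, the sum $\sum_{j\in\mathcal O_i}P_{ij}\theta_{ij}\sigma_j$ has mean zero and variance $o(1)$. So, with probability $1-o(1)$, all but $o(N)$ nodes satisfy
$$\mathbb E\Psi_i=\frac{\sigma_i}N\sum_{j\in\mathcal O_i}y_j\sigma_j+o(1)=\frac{\varepsilon\langle y,\sigma\rangle}{2N}\,\sigma_i+o(1),$$
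where the second equality uses (F2).

Thus $z_i$ has mean $\omega'\sigma_i+o(1)$ at these nodes, where $\omega'=\varepsilon\langle y,\sigma\rangle/(2C_1N)$ and $|\omega'|\ge\omega:=\varepsilon c'/(2C_1)$. We can estimate $|\omega'|$ from
$$\langle z,y\rangle/N=2C_1\omega'^2/\varepsilon+o_P(1).$$
Flipping the $z_i$ at random then lowers the correlation to $\pm\omega$. Up to one global sign, the result can be coupled to agree, on all but $o_P(N)$ nodes, with independent noisy labels of correlation $\omega$. Given $\sigma$, these labels are independent of the edges outside the probes.

Delete the probes from $\mathcal G$. For each node whose ball of radius $n$ is a tree, output the most likely root label for the channel $\mu^n$, computed by belief propagation with random tie-breaking. Guess the other labels. A global sign in $z$ only flips the output.

By the first claim of Lemma A.4, applied to the thinned graph, and by Lemma A.5, the overlap is at least $\mathrm{tree}_{N,n}-\delta-o(1)$. The second claim of Lemma A.4 and monotonicity in $n$ finish the proof. ∎

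## B Proof of technical lemmas

### B.1 Proof of Lemma A.1

Write $\|Q\|_*=\max\{|v^\top Qv|:\|v\|_6^6\le N\}$ and $\xi=x-\mathbb Ex$. After slightly enlarging $\beta$, we have $|\xi_{ij}|\le\beta$.

The nonlinear terms of (1) have derivative $O(|x_{ij}|)$. So the $i$th absolute row sum of $B(x)+\mathbb Ex-B(\xi)$ is at most $C\sum_j|\mathbb Ex_{ij}|(|\xi_{ij}|+|\mathbb Ex_{ij}|)$. This is bounded and has mean $o(1)$. Hölder's inequality gives $\|B(x)+\mathbb Ex-B(\xi)\|_*=o_P(N)$.

It is enough to construct a random $\Sigma\succ0$ such that, with $y=\Sigma y^0$,
$$\|B(\xi)-\Sigma^{-1}\|_*=o_P(N),\qquad\mathbb E\|y\|_6^6\le CN,\tag{5}$$
$$\langle y-y^0,y^0\rangle=o_P(N),\qquad\|(\mathbb Ex)(y-y^0)\|^2=o_P(N).\tag{6}$$
Part 1 then follows because every feasible $X$ in (2) is the covariance of a Gaussian $v$ with $\mathbb E\|v\|_6^6\le15N$. Part 2 follows from $y^\top\Sigma^{-1}y=\langle y,y^0\rangle$.

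Choose $\kappa_0>1$ with $\lambda\kappa_0<1$. By rescaling, assume that $(y_i^0)^2\le\kappa_0-1$ for all $i$.

**The martingale.** The construction is a jump analogue of resolvent flows such as that of von Soosten and Warzel (2019). Fix a large $L$. Below, $C$ does not depend on $L$, while $C_L$ and the $o(\cdot)$ terms may. All estimates are uniform over times $t\in[0,L]$.

Start from $\Sigma=I$. Let $U_\ell$ be row $\ell$ of the matrix $[\Sigma D_w^{1/2},\ \Sigma y^0]$, and let $h_\ell=\|U_\ell\|^2$. Thus
$$h_\ell=\sum_i\Sigma_{\ell i}^2w_i+y_\ell^2\ge\sum_i\Sigma_{\ell i}^2,$$
and initially $h\le\kappa_0w$.

Each pair $e=\{i,j\}$ has an independent exponential clock of rate one, which rings once. Let $G_e$ be the current $2\times2$ principal submatrix of $\Sigma$ on $e$. A pair that rings before time $L$ is *accepted* if $h_i,h_j\le L$ and $\|G_e\|\le\beta^{-1/2}$. All other pairs are *rejected*. On acceptance, set
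$$\Sigma\leftarrow\Sigma+\xi_e\,\Sigma(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)\Sigma,\quad\text{so that}\quad U_\ell\leftarrow U_\ell+\xi_e(\Sigma_{\ell i}U_j+\Sigma_{\ell j}U_i).$$
Since $|\xi_e|\|G_e\|\le\sqrt\beta<1$, the matrix $\Sigma$ stays positive definite. Acceptance does not look at $\xi_e$, so $\Sigma$ is a martingale.

Let $V^t$ be $V$ restricted to the pairs that have not rung by time $t$. Let $\tilde V$ be its further restriction to the pairs that would now be accepted. Put $\delta=\max V_{ij}=o(1)$. By (F2),
$$\mathbb E\|V^t-e^{-t}V\|_{\infty\to1}=o(N).\tag{7}$$
The *drift* of a quantity means its conditional expected rate of change.

**Step 1: crude moments.** Expand $\|U_\ell+\text{jump}\|^{2n}$ for an integer $n\ge1$. The linear term has mean zero, so the drift of $\sum_\ell h_\ell^n$ is at most
$$C_n\sum_{\ell,i,j}\tilde V_{ij}\big(h_\ell^{n-1}\Sigma_{\ell i}^2h_j+\Sigma_{\ell i}^{2n}h_j^n\big).\tag{8}$$
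We have $h_i,h_j\le L$ whenever $\tilde V_{ij}>0$. For $n=5$, (8) is therefore at most $C_L(\sum_\ell h_\ell^5+N)$.

A jump $\Theta$ of $\Sigma$ satisfies $\|\Theta\|_F\le2L|\xi_e|$ and $\|\Sigma\Theta\|_F^2\le2L\xi_e^2((\Sigma^4)_{ii}+(\Sigma^4)_{jj})$. Also,
$$\operatorname{tr}(\Sigma+\Theta)^4\le\operatorname{tr}\Sigma^4+4\operatorname{tr}\Sigma^3\Theta+8\|\Sigma\Theta\|_F^2+3\|\Theta\|_F^4.$$
So $\operatorname{tr}\Sigma^4$ has drift at most $C_L(\operatorname{tr}\Sigma^4+N)$. Gronwall's inequality gives
$$\mathbb E\Big[\operatorname{tr}\Sigma^4+\sum_\ell h_\ell^5\Big]\le C_LN.\tag{9}$$

**Step 2: the diagonal barely moves.** The martingale $\Sigma_{\ell\ell}$ jumps by $2\xi_e\Sigma_{\ell i}\Sigma_{\ell j}$, so its variance grows at rate at most $2\delta\,\mathbb Eh_\ell^2$. Also $\sum_{i,j}V_{ij}\Sigma_{ij}^2\le\delta\sum_ih_i$. By (9),
$$\mathbb E\sum_\ell(\Sigma_{\ell\ell}-1)^2=o(N),\qquad\mathbb E\sum_eV_e\|G_e-I\|^2=o(N).\tag{10}$$

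**Step 3: local averages of $h$ stay bounded.** This is where $\lambda<1$ is used. The jump of $h_\ell$ is
$$2\xi_e\langle U_\ell,\Sigma_{\ell i}U_j+\Sigma_{\ell j}U_i\rangle+\xi_e^2\|\Sigma_{\ell i}U_j+\Sigma_{\ell j}U_i\|^2.\tag{11}$$
Its drift is therefore
$$\sum_i\Sigma_{\ell i}^2(\tilde Vh)_i+(\Sigma\Xi\Sigma)_{\ell\ell},\qquad\text{where }\Xi_{ij}=\tilde V_{ij}\langle U_i,U_j\rangle.$$
By Hölder's inequality for Schatten norms, $\sum_\ell|(\Sigma\Xi\Sigma)_{\ell\ell}|\le L\|V\|_F(\operatorname{tr}\Sigma^4)^{1/2}$. This has mean $o(N)$.

Let $\mathbf m$ be the martingale part of $h$. We claim that $\mathbb E\|V\mathbf m\|^2=o(N)$, so that $\mathbb E\|V\mathbf m\|_1=o(N)$. The left side is the expected sum of $\|V\cdot\text{jump}\|^2$ over the jumps of $h$.

The second term of (11), as a vector indexed by $\ell$, has $\ell^1$ norm at most $4L^2\xi_e^2$. Since $\|Vz\|^2\le C\delta\|z\|_1^2$, it contributes at most $C_L\delta N$.

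For the first term, the vector $z_\ell=\Sigma_{\ell i}\langle U_\ell,U_j\rangle$ satisfies
$$\|Vz\|^2\le L\sum_k\Big\|\sum_\ell V_{k\ell}\Sigma_{\ell i}U_\ell\Big\|^2.$$
Summing against $\tilde V_{ij}$ gives at most
$$CL\sum_{\ell,m}(V^2)_{\ell m}(\Sigma^2)_{\ell m}\langle U_\ell,U_m\rangle\le CL(\operatorname{tr}\Sigma^4)^{1/2}\Big(\delta\sum_\ell h_\ell^2\Big)^{1/2}.$$
Here we used Cauchy–Schwarz and the fact that $V^2$ has entries $O(\delta)$ and bounded row sums. By (9), the mean is $o(N)$, which proves the claim.

Define
$$\kappa(t)=\frac{\lambda\kappa_0}{1-\lambda\kappa_0(1-e^{-t})},\qquad f=(Vh-\kappa w)_+,\qquad\zeta=(\tilde Vh-e^{-t}\kappa w)_+.$$
Then $\kappa'=e^{-t}\kappa^2$, $\kappa\le C$, and initially $\|f\|_1=o(N)$. We have $\zeta_i\le CL$, and $\zeta_i=0$ unless $h_i\le L$. Since $\tilde Vh\le V^t\min(h,L)$, (7) gives $\mathbb E\|\zeta\|_1\le\mathbb E\|f\|_1+o(N)$.

Put $\zeta'_\ell=\sum_i\Sigma_{\ell i}^2\zeta_i$, so that $\|\zeta'\|_1\le L\|\zeta\|_1$. The main part of the drift of $h_\ell$ satisfies
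$$\sum_i\Sigma_{\ell i}^2(\tilde Vh)_i\le e^{-t}\kappa h_\ell+\zeta'_\ell.$$
Hence the drift of $Vh-\kappa w$ is at most $e^{-t}\kappa(Vh-\kappa w)$ plus a vector of expected $\ell^1$ norm at most $C_L\mathbb E\|f\|_1+o(N)$. Integrating, taking positive parts, and using the claim,
$$\mathbb E\|f(t)\|_1\le o(N)+C_L\int_0^t\mathbb E\|f(t')\|_1\,dt'.$$
Gronwall's inequality yields $\mathbb E\|f\|_1=o(N)$. Therefore
$$(\tilde Vh)_i\le Ce^{-t}+\zeta_i,\qquad\mathbb E\|\zeta\|_1=o(N).\tag{12}$$

**Step 4: a moment bound free of $L$.** Take $n=3$ in (8). By (12) and $\zeta'_\ell\le CLh_\ell$, the first term is at most
$$Ce^{-t}\sum_\ell h_\ell^3+C\sum_\ell h_\ell^2\zeta'_\ell\le Ce^{-t}\sum_\ell h_\ell^3+C_L\Big(\sum_\ell h_\ell^5\Big)^{1/2}\|\zeta\|_1^{1/2}.$$
If $\tilde V_{ij}>0$, then $\Sigma_{\ell i}^2\le\min(L,\beta^{-1/2}\Sigma_{\ell\ell})$. So $\Sigma_{\ell i}^6\le\Sigma_{\ell i}^2(C+L^2\mathbf 1\{\Sigma_{\ell\ell}>2\})$, and the second term is at most
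$$C\sum_jh_j^3(\tilde Vh)_j+C_L\sum_\ell h_\ell|\Sigma_{\ell\ell}-1|.$$
By (9), (10) and (12), the expected drift is at most $Ce^{-t}\mathbb E\sum_\ell h_\ell^3+o(N)$. For large $N$ this gives
$$\mathbb E\|y\|_6^6\le\mathbb E\sum_\ell h_\ell^3\le CN.\tag{13}$$

**Step 5: $\Sigma^{-1}$ is close to $B(\xi)$.** Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\Lambda(a,G)=-aJ(I+aGJ)^{-1}$. Place each $2\times2$ matrix below in the rows and columns of $e$. By the Woodbury formula and (1), at time $L$,
$$\Sigma^{-1}=I+\sum_{e\text{ accepted}}\Lambda(\xi_e,G_e),\qquad B(\xi)=I+\sum_e\Lambda(\xi_e,I),$$
where $G_e$ is taken just before $e$ rings. For accepted $e$, the resolvent identity gives $\|\Lambda(\xi_e,G_e)-\Lambda(\xi_e,I)\|\le C\xi_e^2\|G_e-I\|$. For every $e$, we have $\Lambda(\xi_e,I)=-\xi_eJ+O(\xi_e^2)$.

Set $\omega_e=\min(1,\|G_e-I\|)$ if $e$ is accepted, and $\omega_e=1$ otherwise. Put $\chi_i=\sum_j\omega_{ij}(\xi_{ij}^2+V_{ij})$. Then
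$$|v^\top(B(\xi)-\Sigma^{-1})v|\le C\sum_i\chi_iv_i^2+2\Big|\sum_{e\text{ rejected}}\xi_ev_iv_j\Big|.\tag{14}$$
The variable $\omega_e$ is independent of $\xi_e$. By (7), (10) and (13),
$$\mathbb E\|\chi\|_1\le Ce^{-L}N+C\int_0^L\mathbb E\sum_{i,j}V_{ij}^t\big(\mathbf 1\{h_i>L\}+\|G_{ij}-I\|\big)\,dt\le\frac{CN}L+o(N).$$
Each $\chi_i$ is dominated by a sum of independent, bounded, nonnegative variables with bounded total mean. So $\mathbb E\chi_i^5\le C$. Interpolation gives $\mathbb E\|\chi\|_3\le CN^{1/3}L^{-1/6}$ for large $N$.

It remains to bound the last term of (14). Given the clocks, the rejected set and the accepted values, the rejected $\xi_e$ are independent and keep their original laws. We use the self-normalizing inequality $e^{a-a^2/2}\le1+a+a^2/2$ (Bercu and Touati, 2008). It shows that, for all $z\in\mathbb R^N$ and $\alpha\in\mathbb R$,
$$\Phi(z)=\sum_{e\text{ rejected}}\Big(\alpha\xi_ez_iz_j-\frac{\alpha^2}2z_i^2z_j^2(\xi_e^2+V_e)\Big)$$
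satisfies $\mathbb Ee^{\Phi(z)}\le1$. So, with probability at least $1-1/N$, the standard Gaussian average of $e^\Phi$ is at most $N$.

On that event, the Donsker–Varadhan inequality gives $\mathbb E_{z\sim N(v,I)}\Phi(z)\le\|v\|^2/2+\ln N$ for every $v$ at once. Take $\alpha=\pm L^{1/12}$. With probability at least $1-2/N$, for all $v$,
$$\Big|\sum_{e\text{ rejected}}\xi_ev_iv_j\Big|\le L^{-1/12}\Big(\frac{\|v\|^2}2+\ln N\Big)+\frac{L^{1/12}}4\sum_i\chi_i(1+v_i^2)^2.$$
By (14) and Hölder's inequality, on this event,
$$\|B(\xi)-\Sigma^{-1}\|_*\le CNL^{-1/12}+CL^{1/12}N^{2/3}\|\chi\|_3.$$
The right side has mean at most $CNL^{-1/12}$.

**Step 6: conclusion.** The martingale $\langle y,y^0\rangle$ jumps by $2\xi_ey_iy_j$, so its variance is at most $C_LN$. With $F=\mathbb Ex$, the martingale $Fy$ jumps by $\xi_e(y_jF\Sigma\mathbf e_i+y_iF\Sigma\mathbf e_j)$. Hence
$$\mathbb E\|F(y-y^0)\|^2\le CL\int_0^L\mathbb E\|F\Sigma\|_F^2\,dt\le CL\,\|F^2\|_F\int_0^L\mathbb E(\operatorname{tr}\Sigma^4)^{1/2}\,dt=o(N).$$
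Letting $L\to\infty$ slowly enough with $N$ gives (5) and (6). ∎

### B.2 Proof of Lemma A.2

**The weights.** A maximizer of $u^\top Su-\rho\|u\|^2$ on $[0,1]^N$ has value at least $\gamma N/2$. By first-order optimality it satisfies $Su\ge\rho u$. So the vector of Step 1 has
$$\sum_iu_i\ge\frac{\gamma N}{2\Delta},\qquad u^\top Su\ge\|u\|^2\ge\frac{\gamma^2N}{4\Delta^2}.\tag{15}$$
By construction, $g_i^2\le1/\rho$, $D_gSD_gw\le w$, and $\|w\|^2\le u^\top Su$. The nonzero entries of $w$ lie in $[\eta,\sqrt\Delta]$. Also $w^\top D_gSD_gw\ge u^\top Su-2\eta\Delta N$. For small $\eta$, this gives
$$w^\top Mw-\|w\|^2\ge cN.\tag{16}$$

By (3), the matrix of Step 3 has $|x_{ij}|\le\rho^{-2/3}$ and $\mathbb Ex=M\circ Z$. Its variances satisfy $V_{ij}\le\rho^{-1/2}g_ig_jS_{ij}+Z_{ij}T'_{ij}$. Therefore
$$(Vw)_i\le\rho^{-1/2}w_i+(T'D_w\phi_{\pi(i)})_i.$$

**The limiting case.** Suppose first that $\|T'D_w\phi_k\|_1$ and $\|MD_w\phi_k\|_1$ are $o(N)$ for all $k$. Then Lemma A.1 applies with $\lambda=\rho^{-1/2}$ and weight vector $\max(w,\eta)/\eta$, since $V$ vanishes off the support of $w$. The formula for $Z_{ij}^2$ gives
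$$\sum_k(w\circ\phi_k)^\top(I-M\circ Z)(w\circ\phi_k)=K(K-1)\big(\|w\|^2-w^\top Mw\big)+o(N).$$
By (16), some $y^0=w\circ\phi_k$ contributes at most $-cN$. With probability at least $1/2$, the vector $y$ of Lemma A.1 makes $(2C')^{-1/3}yy^\top$ feasible in (2). So, with probability at least $1/3$,
$$\operatorname{val}(B(x)+M\circ Z)-\operatorname{val}(B(x))\ge4c_2N,\tag{17}$$
where $c_2>0$ depends only on $\gamma,\Delta,K$.

**Concentration.** For any partition, each term in (17) has variance $O(N)$. Indeed, replacing $x_{ij}$ by an independent copy $x'_{ij}$ raises it by at most $C|x_{ij}-x'_{ij}|(X^*_{ii}+X^*_{jj})$, where $X^*$ is the original minimizer. The one-sided Efron–Stein inequality bounds the variance by
$$C\,\mathbb E\sum_i(X^*_{ii})^2\sum_j(x_{ij}-x'_{ij})^2,$$
which is $O(N)$ by Hölder's inequality. In the limiting case, the left side of (17) therefore has mean at least $4c_2N-o(N)$.

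Consequently there is $\delta_0>0$ such that, for large $N$, this mean is at least $3c_2N$ whenever neither matrix is $\delta_0$-informative. Otherwise, counterexamples with $\delta_0\to0$ and $N\to\infty$ would contradict the limiting case. By Chebyshev's inequality, with probability $1-o(1)$,
$$\langle M\circ Z,X\rangle\ge\operatorname{val}(B(x)+M\circ Z)-\operatorname{val}(B(x))-1\ge2c_2N.$$
Clipping moves the Gaussian vector by at most $15NH^{-4}$ in expected squared norm, and $\|M\circ Z\|=O(1)$. A large constant $H$ thus leaves $\mathbb E[v^\top(M\circ Z)v\mid X]\ge c_2N$. ∎

### B.3 Proof of Lemma A.3

The vectors in $\mathcal Y=\bigcup_{F\in\mathcal F}F[-1,1]^N$ have bounded entries. We claim that
$$\sup_{y,y'\in\mathcal Y}\Big|y^\top Wy'-\frac{c_0\varepsilon_0}Ny^\top Zy'\Big|=o_P(N).\tag{18}$$
Condition on the batches and on $\mathcal F$. The conditional mean of $W$ is $c_0Z/N$ restricted to batch 2, which (F2) handles. The centered part $W^\circ$ has independent bounded entries above the diagonal, with variances at most $Kc_0/N$.

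Let $W_i$ be the rows of the upper triangle of $W^\circ$, and let $\epsilon_i$ be independent uniform signs. Symmetrization and the contraction principle give
$$\mathbb E\sup_{\|z\|\le1}\sum_i|\langle W_i,z\rangle|\le C\sqrt N+4\,\mathbb E\Big\|\sum_i\epsilon_iW_i\Big\|\le C\sqrt N.$$
The same holds for the lower triangle. So replacing $y,y'$ by points of the nets from (F1) changes $y^\top W^\circ y'$ by $o_P(N)$, uniformly. For fixed net points and fixed $\varepsilon>0$, Bernstein's inequality gives $\mathbb P(|y^\top W^\circ y'|>\varepsilon N)\le2e^{-c(\varepsilon)N}$. A union bound over $e^{o(N)}$ pairs proves (18).

If $\|F^\top\phi_k\|_1\ge cN$, then $y=F\operatorname{sign}(F^\top\phi_k)$ has $y^\top Zy\ge c^2N^2/K$. By (18), the optimum in Step 5 is $\Omega(N)$. By (18) again, the vectors found there satisfy
$$\sum_k\langle Fz,\phi_k\rangle\langle Fz',\phi_k\rangle=\Omega(N^2).$$
Each factor is $O(N)$, so some $|\langle Fz,\phi_k\rangle|$ is $\Omega(N)$. ∎

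### B.4 Proof of Lemma A.4

We adapt the argument of Mossel et al. (2015). Call a node *interior* if its distance from $o$ is less than $n$. The ball consists of the edges at interior nodes. Put $m_i=\sum_jP_{ij}\theta_{ij}\sigma_j$. These variables are bounded and have variance $o(1)$. Changing boundedly many labels changes them by $o(1)$.

Fix a rooted tree of bounded size on distinct nodes. Given $\sigma$, the probability that it is the ball about its root equals
$$\prod_{\text{edges }ij}P_{ij}(1+\theta_{ij}\sigma_i\sigma_j)\prod_{i\text{ interior}}\exp\Big(-\sum_jP_{ij}-\sigma_im_i+o(1)\Big).\tag{19}$$
Averaging over the labels outside the tree removes the $m_i$. Each labelled tree then has $1+o(1)$ times its probability under $\mathbb T_o$. The first $n$ generations of $\mathbb T_o$ have bounded expected size and repeat a type with probability $o(1)$. This proves the first claim.

With high probability, all but $o(N)$ nodes have $m_i=o(1)$. Since $o$ is uniform and $P$ has bounded column sums, the ball avoids the exceptions with probability $1-o(1)$. By (19), the posterior of $\sigma_o$ given $\mathcal G$ and all non-interior labels is then within $o(1)$ of the posterior on the tree.

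Finally, let $\varphi(a)$ be $a/\varepsilon$ clipped to $[-1,1]$, so that $|a|\le a\varphi(a)+\varepsilon$. For any estimator,
$$\operatorname{ov}(\hat\sigma)\le\varepsilon+\mathbb E\big[\varphi(\langle\hat\sigma,\sigma\rangle/N)\,\hat\sigma_o\sigma_o\big].$$
Dropping the interior nodes from $\langle\hat\sigma,\sigma\rangle$ changes the expectation by $o(1)$. The factor multiplying $\sigma_o$ then uses only $\mathcal G$ and non-interior labels. So the expectation is at most $\mathrm{tree}_{N,n}+o(1)$. Let $\varepsilon\to0$. ∎

### B.5 Proof of Lemma A.5

For a channel $\nu$, let $\nu[t]$ first replace the input by a noisy copy of correlation $t$, and then apply $\nu$. The map $t\mapsto\nu[t]$ is affine, and $\operatorname{adv}(\nu[t])=t\operatorname{adv}(\nu)$ for $t\ge0$. Write $\mu\succeq\nu$ if the output of $\nu$ can be simulated from that of $\mu$. The idea of tracking a value of $t$ with $\mu\succeq\nu[t]$ is due to Yu and Polyanskiy (2024).

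All our channels are symmetric, that is, equivalent to mixtures of noisy copies with revealed correlations. For such channels, the "stringy tree" lemma of Evans et al. (2000) states that
$$\nu_1[t]\otimes\dots\otimes\nu_k[t]\succeq(\nu_1\otimes\dots\otimes\nu_k)[t],\qquad t\in[0,1],\tag{20}$$
where all factors of a product receive the same input.

We recall its proof. It suffices to treat two noisy copies, of correlations $a\ge b>0$. On both sides, the outputs have correlations $ta$ and $tb$ with the input. Their mutual correlation is $t^2ab$ on the left and $ab$ on the right. Replacing the second output by a copy of the first, of correlation $b/a$, preserves the correlations with the input. It raises the mutual correlation to $b/a\ge ab$. Doing this with a suitable probability proves (20).

**Step 1: weak labels are amplified.** Let $Q_i^n$ be the mean square of the posterior mean for $\mu_i^n$, so $Q_i^0=\omega^2$. Sum, over the children of the root, $\theta_{ij}$ times the child's posterior mean. Given the root label $\pm1$, this compound Poisson sum has mean $\pm J_i$ and variance $J_i$, where
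$$J_i=(1-\varepsilon)\sum_jP_{ij}\theta_{ij}^2Q_j^n.$$
By Cauchy–Schwarz, $Q_i^{n+1}\ge J_i/(1+J_i)$.

Let $u$ be the vector from Step 1 of RepBC. For small $\varepsilon$ and large $N$,
$$Q^n\ge bu\quad\Longrightarrow\quad Q^{n+1}\ge\frac{\sqrt\rho\,b}{1+\sqrt\rho\,b}\,u.$$
Iterating this map from $b=\omega^2$ converges to $1-\rho^{-1/2}$. By (15) and Assumption 4.2, there is $n_0$, depending on $\omega$, such that $J_i\ge c_3$ for all $i$ and all $n\ge n_0$. The constant $c_3$ does not depend on $\varepsilon$ or $\omega$.

**Step 2: the root is sometimes almost revealed.** Let $n\ge n_0$. In the thinned tree, the children with $\theta_{ij}^2Q_j^n\ge c_3/(2\Delta)$ have total rate at least $c_3/2$. Each gives a guess of the root label with correlation at least $c_3/(2\Delta)$. These guesses are conditionally independent.

If there are enough such children, their majority has correlation at least $t_*=1-\delta/2$. So there is an event $E$, determined by the types of the children, on which $\mu_i^{n+1}$ yields a copy of the root label of correlation $t_*$. Its probability is at least some $\beta>0$ that depends on $\delta$, but not on $i,n,\varepsilon,\omega$. Using an auxiliary coin, make its probability exactly $\beta$. Set $\alpha=\beta\delta/8$ and require $\varepsilon\Delta\le\alpha$.

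**Step 3: improvement.** Suppose that $n\ge n_0$ and that $\mu_j^n\succeq\nu_j^n[t]$ for all $j$, where $0\le t\le(1-\delta/2)t_*$. We show that
$$\mu_i^{n+1}\succeq\nu_i^{n+1}[t'],\qquad t'=(1-\alpha)t+\alpha t_*.$$

Obtain the first generation of the thinned tree by deleting each child with probability $\varepsilon$. Let $O$ be the event that $E$ fails and no child is deleted. Its probability $\beta_O$ satisfies $1-\beta_O\le\beta+\alpha$. The types of the deleted children are independent of the input and output of $\mu_i^{n+1}$, so a simulator can sample them.

Write $\nu_i^{n+1}=\beta_O\nu'+(1-\beta_O)\nu''$, conditioning on $O$ and on its complement. Since the channels are affine in the correlation,
$$\nu_i^{n+1}[t']=\beta_O(1-\alpha)\,\nu'[t]+\beta_O\alpha\,\nu'[t_*]+(1-\beta_O)\Big(\frac{t'}{t_*}\,\nu''[t_*]+\Big(1-\frac{t'}{t_*}\Big)\nu''[0]\Big).$$
We simulate this mixture from $\mu_i^{n+1}$ in three parts.

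- On $O$ we can simulate $\nu'[t]$. This uses the hypothesis, (20), and the fact that noisy copying commutes with the noise on each edge. The required mass is at most $\beta_O$.
- On $E$ we can simulate both $\nu'[t_*]$ and $\nu''[t_*]$. Since $1-t'/t_*=(1-\alpha)(1-t/t_*)\ge\delta/4$, the required mass is at most $\alpha+(\beta+\alpha)(1-\delta/4)\le\beta$.
- The channel $\nu''[0]$ ignores its input, so it can take all the remaining mass.

This proves the implication.

The hypothesis holds trivially at depth $n_0$ with $t=0$. Each application shrinks $t_*-t$ by the factor $1-\alpha$. After a number of steps that does not depend on $N$, we reach $t\ge(1-\delta/2)^2\ge1-\delta$. At that depth, $\operatorname{adv}(\mu_i^n)\ge(1-\delta)\operatorname{adv}(\nu_i^n)$ for every $i$. ∎
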